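# Identifying Item Features from Triplets under an Unknown Context-Aware Selection Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a person picks one item from a basket, the decision can depend on the whole basket. Context-aware models therefore learn two things at once: a feature vector for each item, and a rule that turns features into a selection. The features are meant to be interpreted, yet a flexible rule can compensate for distorted features. In this paper, we prove that one symmetry removes this ambiguity. Suppose that the items fill a regular region of $\mathbb R^d$, $d\ge2$, and that the rule is Lipschitz, invariant under rigid motions of the basket, and not identically uniform on small baskets. Then choices from triplets determine the minimal dimension, and they determine the features in that dimension up to a similarity transformation. The rule is otherwise arbitrary and unknown. In particular, it need not be monotone in any distance. For baskets of $K$ items, the same holds for all such rules exactly when $K\le d+1$, and the features are determined up to an affine map for every $K$. We also prove a linear stability estimate. It implies that, for large catalogs of $n$ items, joint training recovers the features to root-mean-square error $O(\varepsilon)$ from $n/\varepsilon^2$ random triplets. This order is optimal even when the rule is known.**

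***Index Terms*—Odd-one-out Problem, Context Effects, Identifiability, Ordinal Embedding, Sample Complexity.**

## I. Introduction

Cognitive scientists often describe mental representations by placing objects in a Euclidean space. The positions are inferred from simple judgements, such as which of three objects is the odd one out [2], [3]. Recommender systems face a similar problem when they profile items from the selections of anonymous users.

Such judgements depend on context. The perceived similarity of two objects changes with the other objects on display [4], [5]. Alves and Ledent [1] address this with CARE, a model that computes a context vector from each triplet and selects the item farthest from it. Item features and the context network are trained together. They prove that the number of triplets needed for generalization is essentially linear in the number of items, and they observe that the learned features form meaningful clusters. They leave larger baskets as an open direction.

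A generalization bound concerns predictions. The purpose of the model, however, is to learn features that mean something, and this raises a different question. *If the selection rule is learned together with the features, do the selections determine the features?*

Without a restriction on the rule they do not: with a free context vector, almost any configuration can be rescaled to explain any positive choice probabilities (Proposition 4.1). The classical remedy, going back to Shepard [6], assumes that responses follow the order of the pairwise distances. A context effect is precisely something that can violate this assumption.

We show that the ordinal assumption can be replaced by a symmetry. We require only that the selection probabilities depend on the size and shape of the triangle formed by the items. The rule may favor the outlier in some triangles and the middle item in others, and it may reverse itself as the triangle grows.

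Our contributions are the following:

- we prove that every Lipschitz rule of this kind that is nontrivial on small triplets identifies the features up to similarity, even against competing explanations that use a different rule (Theorem 3.1);
- we settle the same question for all basket sizes: similarity is guaranteed exactly when $K\le d+1$, and an affine map is always guaranteed;
- we prove that the feature error is at most a constant times the prediction error, with no regularity assumption on how features are assigned to items (Theorem 3.2);
- we deduce that feature recovery has sample complexity $\Theta(n/\varepsilon^2)$ for large catalogs, so ignorance of the rule costs only a constant factor (Theorem 3.3).

## II. Related Works

**Ordinal embedding:** The closest results are the uniqueness theorems of Kleindessner and von Luxburg [7] and Arias-Castro [8]. They show that exact distance comparisons determine a configuration up to similarity in the large-sample limit. This theory has been extended to unfolding [9] and to the sphere [10]. For noisy responses, recovery is known under a given link function [11], [12], and, in one dimension, under an unknown affinity that decreases with distance [13]. In these works each response is tied to distances in a prescribed direction. The rigidity theory of [14] allows functions of several points, but the measurement is a fixed, known map. In our setting, both explanations of the data use their own unknown function of the entire basket. Since we assume Lipschitz probabilities, our results do not contain the noiseless theorems of [7], [8].

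**Context-dependent choice:** Seshadri, Peysakhovich and Ugander [15] study identifiability for a parametric model with additive pairwise context effects. Neural models of context-dependent similarity appear in [1], [16]. We know of no earlier guarantee of feature recovery under a nonparametric context effect.

**Techniques:** Our linearized equation is a local, vector-valued relative of the discrete Pompeiu equation solved by Kiss and Laczkovich [17]. We treat it by successive elimination, a classical method for functional equations [18], and then use the Nullstellensatz as in Smith [19]. Proposition A.4 is an elementary case of Cartan's prolongation argument [20]. The averaging over motions in Proposition A.5 follows Greenleaf, Iosevich, Liu and Palsson [21]. Theorem 3.2 is analogous in form to the rigidity estimates of elasticity [22].

## III. Model and properties

### A. Geometric selection rules

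**Rules:** Fix $d\ge2$ and $K\ge3$. A *basket* is a tuple $\mathbf x=(x_1,\dots,x_K)\in(\mathbb R^d)^K$. A *rule* assigns to it a probability vector $p(\mathbf x)\in\mathbb R^K$, whose $i$th entry is the probability of selecting item $i$. Permuting the items permutes the entries in the same way. Maps on $\mathbb R^d$ act on baskets item by item, and $|\cdot|$ is the Euclidean norm.

A *motion* is a map $g(u)=Qu+t$ with $Q\in SO(d)$. A *similarity* is a map $u\mapsto sQu+t$ with $Q\in O(d)$ and ratio $s>0$. We call a rule **geometric** if $p(g\mathbf x)=p(\mathbf x)$ for every motion $g$.

For example, CARE uses the probabilities
$$p(\mathbf x)=\operatorname{softmax}\big(|\rho(\mathbf x)-x_1|,\dots,|\rho(\mathbf x)-x_K|\big),\tag{1}$$
where $\rho$ is the context vector. This rule is geometric if $\rho(\mathbf x)=\sum_i\omega_ix_i$, with weights that sum to one and are computed from the pairwise distances by a permutation-equivariant network. This is a standard construction [23], although [1] does not impose it.

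We work with globally Lipschitz rules. A geometric rule that is Lipschitz on bounded sets can be made globally Lipschitz by interpolating to the uniform vector on baskets of very large diameter. For bounded features this changes nothing, and we do it tacitly in examples.

**Standing assumption:** The true features range over a bounded connected set $\Omega\subset\mathbb R^d$ that is a union of open balls of a common radius $R$. The true rule $p$ is geometric and Lipschitz, and it is non-uniform on at least one basket contained in an open ball of radius $R/K$.

Every bounded domain with $C^2$ boundary qualifies for some $R$. The last condition holds, for instance, for every nonconstant real-analytic rule.

**Volumetric rules:** Let $D_ip$ be the $K\times d$ derivative of $p$ with respect to $x_i$. We call $p$ *volumetric* if $\sum_iD_ip(\mathbf x)Ax_i=0$ almost everywhere on $\Omega^K$ for every trace-free matrix $A$. Such a rule does not react to volume-preserving linear flows.

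### B. On the identifiability of item features

*Theorem 3.1:* Let $d'\le d$, let $q$ be a Lipschitz geometric rule in dimension $d'$, and let $f:\Omega\to\mathbb R^{d'}$ be any bounded map such that
$$q\big(f(x_1),\dots,f(x_K)\big)=p(x_1,\dots,x_K)\quad\text{on }\Omega^K.\tag{2}$$
Then:

1. $d'=d$, and $f$ is the restriction of an invertible affine map.
2. If $p$ is not volumetric, this map is a similarity.
3. If $K\le d+1$, then $p$ is not volumetric.

In particular, for triplets, $f$ is always a similarity.

*Proof:* See Appendix.

The map $f$ is not assumed to be injective, continuous or measurable. This matters because a feature assignment layer stores an unrelated vector for each item.

The idea of the proof is that the motions of the learned space induce infinitesimal symmetries of the true rule. Rotating a basket about each of its items in turn shows that all such symmetries are polynomial vector fields, and their Lie brackets then force them to be affine. Finally, when $K\le d+1$, a volume-preserving flow can cycle the items of a basket. A rule that ignored this flow could not prefer one item to another.

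From now on, $p$ is not volumetric, which is automatic for triplets. We fix a probability measure $\mu$ on $\Omega$ whose density is bounded above and away from zero. We also fix $L\ge\operatorname{Lip}(p)$ and $B\ge1+\sup_{x\in\Omega}|x|$. For a random vector, we write $\|U\|=(\mathbb E|U|^2)^{1/2}$.

*Theorem 3.2:* There is a constant $C=C(p,\mu,L,B)$ with the following property. Let $(X,Y)$ be any random pair in $\mathbb R^d\times\mathbb R^d$ with $X\sim\mu$ and $|Y|\le B$. Let $q$ be any $L$-Lipschitz geometric rule. Form baskets $\mathbf X,\mathbf Y$ from $K$ independent copies of $(X,Y)$, and put $\Delta=\|p(\mathbf X)-q(\mathbf Y)\|$. Then some similarity $S$ with ratio in $[1/C,C]$ satisfies
$$\|S(Y)-X\|\le C\Delta.\tag{3}$$

*Proof:* See Appendix.

The rule is recovered as well, since (3) and the Lipschitz bound give $\|q(S^{-1}\mathbf X)-p(\mathbf X)\|=O(\Delta)$.

### C. On the sample complexity of feature recovery

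Consider $n\ge K$ items with true features $x_1,\dots,x_n$ of norm at most $B$, and let $\mu_n$ be their empirical distribution. Each of $N$ independent observations consists of $K$ distinct, uniformly random items and a selection drawn from $p$.

A *candidate* is a pair $(y,q)$, where $y_1,\dots,y_n\in\mathbb R^d$ have norm at most $B$ and $q$ is an $L$-Lipschitz geometric rule. Its feature error is
$$\operatorname{err}(y)=\inf_{S\text{ similarity}}\Big(\frac1n\sum_{e=1}^n|S(y_e)-x_e|^2\Big)^{1/2}.$$
The training loss is either the squared distance to the one-hot label or the cross-entropy. For the cross-entropy, we require all entries of $p$ and $q$ to be at least a fixed $b>0$. We write $W_2$ for the quadratic Wasserstein distance.

*Theorem 3.3:* There are constants $c,C>0$, depending only on $p,\mu,L,B,b$, such that the following holds for all $\varepsilon\in(0,1)$.

1. Suppose that $W_2(\mu_n,\mu)\le\varepsilon$, $n\ge\varepsilon^{-K(K-1)}$ and $N\ge n/\varepsilon^2$. With probability at least $1-e^{-n}$, every candidate whose average training loss exceeds that of $(x,p)$ by at most $\varepsilon^2$ satisfies
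$$\operatorname{err}(y)\le C\varepsilon.$$
2. Suppose that the entries of $p$ are at least $b$, that $n\ge C$, and that some $n$ points of $\Omega$ have empirical distribution within $\varepsilon/2$ of $\mu$ in $W_2$. Let $N\le cn/\varepsilon^2$. For every estimator, even one that knows $p$, there are true features with $W_2(\mu_n,\mu)\le\varepsilon$ on which its error is at least $\varepsilon/8$ with probability at least $1/2$.

*Proof:* See Appendix.

Part 1 applies to every empirical risk minimizer over a class of candidates that contains the truth.

**Remarks:**

1) If the items are drawn independently from $\mu$, then $\mathbb EW_2^2(\mu_n,\mu)=O(n^{-2/(d+2)})$ by [24]. The hypotheses on the catalog therefore hold with high probability once $n$ exceeds a fixed power of $1/\varepsilon$. We do not claim the optimal rate for smaller $\varepsilon$.

2) The constant in (3) comes from a compactness argument and is not explicit. Some dependence on $p$ is unavoidable, because $p$ may be arbitrarily close to uniform.

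3) The guarantee is statistical. We do not bound the time needed to minimize the training loss.

## IV. Interpretability

Similarities preserve angles, ratios of distances, nearest neighbors and optimal $k$-means partitions. Under Theorem 3.1, these are properties of the choice probabilities, shared by all geometric models that fit them. The next result shows that the restrictions on symmetry, basket size, dimension and regularity are all needed.

*Proposition 4.1:*

1. Take any $y_1,\dots,y_n\in\mathbb R^d$ with no three collinear, and any table of positive choice probabilities on triplets. For all large $s$, formula (1) reproduces the table with features $sy_e$ and suitable unrestricted context vectors.
2. For every $K\ge d+2$, there is a rule satisfying the standing assumption for which every volume-preserving affine $f$ solves (2) with some Lipschitz geometric $q$.
3. For $d'=d+1$, there is such a rule for which (2) has solutions displaying any prescribed split of the items as two separated clusters.
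4. For $K=3$ and every $p$, equation (2) has a solution with $d'=1$ if the geometric rule $q$ is only required to be continuous.

*Proof:* 1) Consider $\rho\mapsto(|\rho-y_1|-|\rho-y_2|,\ |\rho-y_1|-|\rho-y_3|)$. It vanishes at the circumcenter. Its derivative there has rank two, because three distinct unit vectors are not collinear. For large $s$, it therefore attains the required log-odds divided by $s$. Multiply everything by $s$, and treat each triplet separately.

2) Let $s_i$ be the sum of the squared volumes of the $d$-simplices spanned by items other than $x_i$, and let $p=\operatorname{softmax}(-s_1,\dots,-s_K)$. This analytic rule is invariant under volume-preserving affine maps. It is nonconstant: if $x_2,\dots,x_K$ are in general position in a hyperplane that misses $x_1$, then $s_1=0<s_2$.

3) Take $M>2\operatorname{diam}\Omega$ and $\psi(s)=\operatorname{dist}(s,M^2\mathbb Z)$. In both dimensions, use the softmax of the scores $\sum_j\psi(|x_i-x_j|^2)$. Then $f(x)=(x,M\mathbf 1_E(x))$ solves (2) for every $E\subset\Omega$.

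4) Take a Cantor set $E\subset\mathbb R$ that is linearly independent over $\mathbb Q$, and a continuous surjection $G:E\to\overline\Omega$. The existence of both is classical. A nonzero distance in $E$ determines its pair of endpoints. Hence the three distances determine a triplet $\mathbf y\in E^3$, except that $(y,y,y')$ is confused with $(y',y',y)$, up to order, and all constant triplets are confused. In these cases $p(G\mathbf y)$ is unchanged, by a half-turn or a translation. By compactness, $p(G\mathbf y)$ is a continuous function of the three distances. Extend it by Tietze's theorem, project onto the simplex, and average over permutations to obtain $q$. Let $f$ be any right inverse of $G$. ∎

## V. Conclusion

We have shown that item features and a context-dependent selection rule can be recovered together. Invariance under rigid motions takes the place of the ordinal assumption, and triplets suffice at the optimal order of sample size. It remains open to obtain explicit constants, to treat discontinuous rules, and to decide whether the same sample size can be achieved in polynomial time.

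## Appendix

Only the standing assumption is used until the proof of Theorem 3.2. The positive constants $c,C$ may change from line to line. We use Rademacher's theorem, Lebesgue's density theorem and Lipschitz extension. We also use that a Lipschitz map $\mathbb R^d\to\mathbb R^d$ sends null sets, and its set of critical points, to null sets [25].

The set where $p$ is differentiable is invariant under motions, and there
$$D_ip(g\mathbf x)=D_ip(\mathbf x)Q^\top.\tag{4}$$
By translation invariance, for *every* $x$, the rule is differentiable at $(x,\mathbf w)$ for almost every $\mathbf w\in(\mathbb R^d)^{K-1}$.

A vector field $V$ acts on a basket by moving all its items at once. The derivative of $p$ along this action is
$$\mathcal LV(\mathbf x)=\sum_iD_ip(\mathbf x)V(x_i).$$
For smooth $V$, we have $\mathcal LV=0$ a.e. on $\Omega^K$ if and only if $p$ is constant along flow lines inside $\Omega^K$, as one sees by straightening the field. Regarding $p$ as a distribution shows that such fields are closed under the Lie bracket. They include the *Killing fields* $u\mapsto Au+v$ with $A$ skew-symmetric.

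Let $O_i$ be the open set of baskets $\mathbf a$ of distinct points for which some ball of radius $R/2$ has $a_i$ on its boundary and the other points in its interior. Let $\mathcal A$ be the set of $\mathbf a\in O_1$ where $p$ is differentiable and $D_1p(\mathbf a)\ne0$.

***Proposition A.1:*** The set $\mathcal A$ has positive measure. For all $\mathbf a\in\mathcal A$ and $x\in\overline\Omega$, the rotations $Q$ with $x+Q(a_j-a_1)\in\Omega$ for all $j\ge2$ form a nonempty open set.

*Proof:* Suppose that $\mathcal A$ is null. By permutation symmetry, $p$ is then locally independent of $a_i$ on $O_i$, for every $i$. Take a non-uniform basket in the ball of radius $R/K$ about $0$. By continuity, we may assume its points are nonzero and lie on distinct rays. Put $a_i(s)=a_i\min(1,s/|a_i|)$ for $0\le s\le R/K$.

Fix $s>0$. If $|a_i|\ge s$, then $\mathbf a(s)\in O_i$, because $s<R/2$. All other points are stationary near time $s$. So $p(\mathbf a(s))$ is locally constant, and by continuity it equals $p(0,\dots,0)$, which is uniform. This is a contradiction.

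By compactness, each $x\in\overline\Omega$ lies in the closure of an open ball of radius $R$ contained in $\Omega$. It therefore lies on the boundary of an open ball of radius $R/2$ contained in $\Omega$. Some motion carries the ball in the definition of $O_1$ to this one, and $a_1$ to $x$. Openness is clear. ∎

***Proposition A.2:*** 1) There are a compact $W\subset\Omega^{K-1}$ and $c,\delta>0$ such that, for all $x\in\overline\Omega$, all $y\in\mathbb R^d$ with $|x-y|\le\delta$, and all $v\in\mathbb R^d$,
$$\int_W|p(x,\mathbf w)-p(y,\mathbf w)|\,d\mathbf w\ge c|x-y|,\qquad\int_W|D_1p(x,\mathbf w)v|\,d\mathbf w\ge c|v|.\tag{5}$$

2) Let $q$ be a Lipschitz geometric rule in dimension $d$, let $S$ be invertible and affine, and let $x\in\overline\Omega$. If $q(y,S\mathbf w)=q(y',S\mathbf w)=p(x,\mathbf w)$ for all $\mathbf w\in\Omega^{K-1}$, then $y=y'$.

*Proof:* 1) Fix $x\in\overline\Omega$. Suppose that $v\neq0$ and $D_1p(x,\mathbf w)v=0$ for a.e. $\mathbf w\in\Omega^{K-1}$. By Fubini's theorem and (4), some $\mathbf a\in\mathcal A$ satisfies $D_1p(\mathbf a)Q^\top v=0$ for almost every $Q$ in the open set of Proposition A.1. These vectors $Q^\top v$ span $\mathbb R^d$, contradicting $D_1p(\mathbf a)\ne0$.

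For $\varphi\in C_c^\infty(\Omega^{K-1};\mathbb R^K)$, the function
$$\Phi_\varphi(u)=\int\langle p(u,\mathbf w),\varphi(\mathbf w)\rangle\,d\mathbf w=\int\langle p(0,\mathbf w),\varphi(\mathbf w+u)\rangle\,d\mathbf w$$
is smooth. By the previous paragraph, no nonzero vector is orthogonal to all the gradients $\nabla\Phi_\varphi(x)$. So $d$ of these functions form a diffeomorphism near $x$. This proves the first inequality for all pairs of points near $x$, with $W$ the union of $d$ supports. A finite cover of $\overline\Omega$ makes it uniform. The second inequality follows by taking $y=x+sv$ and letting $s\to0$.

2) Let $A$ be skew. On $(S\Omega)^{K-1}$, the function $q(y,\cdot)=q(y',\cdot)$ has zero derivative along both rotation fields $A(u-y)$ and $A(u-y')$. It thus has zero derivative along the constant field $A(y-y')$. Hence $p(x,\cdot)$ has zero derivative along the constant field $v=(DS)^{-1}A(y-y')$. Translation invariance gives $D_1p(x,\mathbf w)v=0$ a.e., so $v=0$ by (5). Since $A$ is arbitrary and $d\ge2$, we get $y=y'$. ∎

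The next proposition is the main step. Call a measurable function $h$ on $(\mathbb R^d)^K$ *invariant* if $h\circ g=h$ a.e. for each motion $g$.

***Proposition A.3:*** Let $V\in L^\infty(\Omega;\mathbb R^d)$, and suppose that $\mathcal LV=h$ a.e. on $\Omega^K$ for a bounded invariant $h$. Then $V$ agrees a.e. with a polynomial field. The solutions of $\mathcal LV=0$ have uniformly bounded degree.

*Proof:* By Fubini's theorem, there is an $\mathbf a\in\mathcal A$ such that $\mathcal LV(g\mathbf a)=h(\mathbf a)$ for almost every $g$ with $g\mathbf a\in\Omega^K$. Choose an entry of $p$ whose gradients $F_1,\dots,F_K$ at $\mathbf a$ satisfy $F_1\ne0$. By (4), for these motions,
$$\sum_{i=1}^K\langle V(t+Qa_i),QF_i\rangle=\text{constant}.\tag{6}$$

Fix $x_0\in\Omega$. Proposition A.1 provides $g_0$ with $g_0a_1=x_0$ and $g_0\mathbf a\in\Omega^K$. After changing coordinates, $g_0$ is the identity. All sufficiently fine mollifications of $V$ satisfy (6) on one neighborhood of the identity. It suffices to show that a smooth solution is a polynomial on a fixed neighborhood of $a_1$, with degree bounded in terms of $(a_i,F_i)_i$. We can then pass to the limit and use the connectedness of $\Omega$.

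**Elimination.** Let $\Pi\subset\mathbb R^d$ be a two-dimensional subspace. Let $J$ be a quarter-turn on $\Pi$ and zero on $\Pi^\perp$, and put $Q_\theta=e^{\theta J}$. The entries of $Q_\theta$ are trigonometric polynomials of degree at most one. Say that a function of $(t,\theta)$ near $(0,0)$ has *type $(i,m)$* if it has the form
$$\sum_{|k|\le m}e^{\mathrm ik\theta}u_k(t+Q_\theta a_i)$$
with smooth $u_k$. For $Q=Q_\theta$, the $i$th term of (6) has type $(i,1)$. We absorb the constant into the second term.

Define $T_j=\partial_\theta-\langle Q_\theta Ja_j,\nabla_t\rangle$, which rotates the basket about its $j$th item. For a smooth function $u(\theta,z)$,
$$T_j\big[u(\theta,t+Q_\theta a_i)\big]=\big(\partial_\theta u+\langle Q_\theta J(a_i-a_j),\nabla_zu\rangle\big)(\theta,t+Q_\theta a_i).$$
Thus $T_j$ sends type $(i,m)$ to type $(i,m+1)$. On type $(j,m)$ it multiplies $u_k$ by $\mathrm ik$, so $\prod_{|k|\le m}(T_j-\mathrm ik)$ annihilates that type.

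Apply these products successively for $j=2,\dots,K$, with $m_2=1$ and $m_{j+1}=3m_j+1$. Only the first term of (6) survives. We obtain
$$\mathcal P\,\langle V(z),Q_\theta F_1\rangle=0$$
for $z$ near $a_1$ and $\theta$ near $0$, where $\mathcal P$ is a composition of operators
$$\partial_\theta-\mathrm ik+\langle Q_\theta J(a_1-a_j),\nabla_z\rangle,\qquad j\ge2.\tag{7}$$
The left side is a trigonometric polynomial in $\theta$, so all its coefficients vanish. This gives constant-coefficient equations $P_{\Pi,k}(\nabla)V=0$, where each $P_{\Pi,k}$ is a row of $d$ complex polynomials. They hold on a neighborhood of $a_1$ that does not depend on $\Pi$.

**Claim:** For all nonzero $\xi,v\in\mathbb C^d$, some $P_{\Pi,k}(\xi)v$ is nonzero.

Extend the inner product bilinearly. A generic $\Pi$ is orthogonal to none of $\xi$, $v$, $F_1$ and $a_1-a_j$ ($j\ge2$). For such a plane, $\langle v,Q_\theta F_1\rangle$ is a nonzero trigonometric polynomial. The sum $\sum_ke^{\mathrm ik\theta}P_{\Pi,k}(\xi)v$ is obtained from it by applying the operators (7) with $\xi$ in place of $\nabla_z$. Each of these has the form
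$$\partial_\theta-\mathrm ik+\alpha e^{\mathrm i\theta}+\beta e^{-\mathrm i\theta},\qquad(\alpha,\beta)\ne(0,0).$$
Such an operator is injective on trigonometric polynomials: it raises the highest frequency if $\alpha\ne0$, and lowers the lowest if $\beta\neq0$. This proves the claim.

Consequently, the $d\times d$ minors formed from the rows $P_{\Pi,k}$ have no common zero outside the origin. By the Nullstellensatz, the ideal they generate contains all monomials of some degree $m$. By Cramer's rule, each minor, read as a differential operator, annihilates every component of $V$. So all derivatives of $V$ of order $m$ vanish near $a_1$, and $m$ depends only on $(a_i,F_i)_i$.

Finally, if $V$ is polynomial and $\mathcal LV=0$ a.e., then $p$ is constant along its flow. Hence $\mathcal LV=0$ at every point of differentiability in $\Omega^K$. One fixed $\mathbf a\in\mathcal A$ then serves for all such $V$, which gives the uniform bound. ∎

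***Proposition A.4:*** Let $\mathfrak g=\{V\in L^\infty(\Omega;\mathbb R^d):\mathcal LV=0\text{ a.e.}\}$.

1. Every field in $\mathfrak g$ is affine. If $p$ is not volumetric, $\mathfrak g$ consists of the Killing fields.
2. If $p$ is not volumetric, every $V$ as in Proposition A.3 has the form $(A+sI)u+v$ with $A$ skew.
3. If $K\le d+1$, then $p$ is not volumetric.

*Proof:* We use two elementary facts. A tensor that is symmetric in indices $(j,k)$ and antisymmetric in $(i,j)$ is zero. Under commutators with $\mathfrak{so}(d)$, the symmetric matrices split into two non-isomorphic irreducible parts, the scalar and the trace-free ones.

1) By Proposition A.3, $\mathfrak g$ is a Lie algebra of polynomial fields of bounded degree. It contains the constants, so it is closed under partial derivatives. Let $\mathfrak l=\{A:(u\mapsto Au)\in\mathfrak g\}$, a Lie algebra containing $\mathfrak{so}(d)$. We have $I\notin\mathfrak l$, since otherwise a non-uniform basket could be contracted to a point inside a ball in $\Omega$ without changing $p$. Therefore $\mathfrak l=\mathfrak{sl}(d)$ if $p$ is volumetric, and $\mathfrak l=\mathfrak{so}(d)$ otherwise.

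Suppose that the maximal degree in $\mathfrak g$ is $m\ge2$. Let $H\ne0$ be the space of homogeneous parts of degree $m$. Every derivative of order $m-1$ of a field in $H$ is a linear field with matrix in $\mathfrak l$. If $\mathfrak l=\mathfrak{so}(d)$, the tensor fact gives $H=0$, a contradiction.

If $\mathfrak l=\mathfrak{sl}(d)$, then $H$ is an $\mathfrak{sl}(d)$-submodule of the divergence-free homogeneous fields of degree $m$. That module is irreducible, by Pieri's formula [26, §15.3]. So $H$ contains $u_2^m\,\partial/\partial u_1$ and $u_1^m\,\partial/\partial u_2$. The corresponding elements of $\mathfrak g$ have a bracket of degree $2m-1>m$, again a contradiction.

2) Let $\xi$ be a Killing field. It annihilates both $p$ and $h$ as distributions, so $\mathcal L[\xi,V]=0$. By part 1, $[\xi,V]$ is Killing. For constant $\xi$, the tensor fact shows that $V$ is affine. For linear $\xi$, we find that the symmetric part of $DV$ commutes with $\mathfrak{so}(d)$, so it is scalar.

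3) Take a non-uniform basket $\mathbf a$ in a ball of radius $R/K$. By continuity, we may assume its points are affinely independent. Translate it so that its centroid is the center of a ball of radius $R$ in $\Omega$, and take this point as the origin. Then $\sum_i|a_i|^2<R^2$.

Let $v_1,\dots,v_K\in\mathbb R^{K-1}$ be the unit vertices of a regular simplex centered at $0$. Write $a_i=Tv_i$ with $T$ linear and injective. Since $\sum_iv_iv_i^\top=\frac K{K-1}I$, the operator norm of $T$ is less than $R$.

Any 3-cycle of the $v_i$ is realized by a rotation $e^A$ with $A$ skew. For a left inverse $T^+$, the matrix $TAT^+$ is trace-free. Its flow moves $a_i$ along the path $Te^{sA}v_i$, which stays in $\Omega$. If $p$ were volumetric, $p(\mathbf a)$ would thus be unchanged by all 3-cycles of its entries, and would be uniform. ∎

The last ingredient says that invariant functions cannot detect fine oscillations in a single item.

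***Proposition A.5:*** Let $h_m$ be uniformly bounded real invariant functions. Let $a_{m,1},\dots,a_{m,K}$ be uniformly bounded real functions supported in a fixed ball of $\mathbb R^d$. If $a_{m,j}\to0$ weakly in $L^2$ for some $j$, then
$$I_m:=\int h_m(\mathbf y)\prod_ia_{m,i}(y_i)\,d\mathbf y\longrightarrow0.$$

*Proof:* We omit the index $m$ and write $a=a_j$. Let $g,g'$ be independent motions with uniform rotation part and translation part uniform in the unit ball. By invariance, we may replace the product by $\mathbb E_g\prod_ia_i(gy_i)$, which is supported in a fixed bounded set. The Cauchy–Schwarz inequality gives
$$I^2\le C\,\mathbb E\prod_i\langle a_i\circ g,a_i\circ g'\rangle_{L^2}\le C\,\mathbb E\,|\langle a\circ g,a\circ g'\rangle_{L^2}|.$$
Let $\sigma(r)$ be the average of $|\hat a|^2$ over the sphere of radius $r$. Plancherel's identity in the translation part of $g$ gives
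$$\mathbb E_g|\langle a\circ g,a\circ g'\rangle|^2\le C\int|\widehat{a\circ g'}(\xi)|^2\sigma(|\xi|)\,d\xi\le C\sup_r\sigma(r).$$

Let $\kappa$ be the Fourier transform of the uniform measure on the unit sphere. Since $d\ge2$, it tends to zero at infinity. We have $\sigma(r)\le C\iint|\kappa(r(y-y'))|\,dy\,dy'$, integrating over the fixed ball. This tends to zero as $r\to\infty$, uniformly in $m$. On bounded sets, $\hat a\to0$ uniformly, by weak convergence and equicontinuity. Hence $\sup_r\sigma(r)\to0$. ∎

We can now prove the three theorems.

***Proof of Theorem 3.1:*** Part 3 is Proposition A.4(3). For parts 1 and 2 we prove a stronger statement, which applies to the closure of the graph of $f$.

(∗) *Let $Z\subset\overline\Omega\times\mathbb R^{d'}$ be compact and project onto $\overline\Omega$. Suppose that $p(\mathbf x)=q(\mathbf y)$ whenever all $(x_i,y_i)\in Z$. Then $d'=d$, and $Z$ is the graph over $\overline\Omega$ of an invertible affine map, which is a similarity unless $p$ is volumetric.*

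**Step 1: local inverses.** Let $(x,y),(x',y')\in Z$. Lifting $\mathbf w\in W$ to $Z$ shows that $|p(x,\mathbf w)-p(x',\mathbf w)|\le\operatorname{Lip}(q)|y-y'|$. If $|x-x'|\le\delta$, then (5) gives $|x-x'|\le C|y-y'|$.

Cover $\overline\Omega$ by finitely many closed subsets $P_l$ of diameter at most $\delta$. Let $E_l$ be the compact set of points $y$ that $Z$ pairs with some $x\in P_l$. The assignment $y\mapsto x$ is a Lipschitz map from $E_l$ onto $P_l$. Extend it to a Lipschitz map $G_l:\mathbb R^{d'}\to\mathbb R^d$. Some $P_l$ has positive measure, so $d'=d$.

**Step 2: transporting symmetries.** Let $f(x)$ now denote the lexicographically smallest $y$ with $(x,y)\in Z$. This is a bounded Borel map. Let $l(x)$ be the first index with $x\in P_l$, so that $G_{l(x)}(f(x))=x$.

Call $y\in E_l$ regular if it is a density point of $E_l$ at which $G_l$ has an invertible derivative. The other points of $E_l$ have null image under $G_l$. Hence $f(x)$ is regular for a.e. $x$, and $M(x)=DG_{l(x)}(f(x))$ is bounded, measurable and a.e. invertible.

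Take $\mathbf x\in\Omega^K$ where $p$ is differentiable and every $f(x_i)$ is regular. The Lipschitz functions $q(\mathbf y)$ and $p(G_{l(x_1)}(y_1),\dots,G_{l(x_K)}(y_K))$ agree on $\prod_iE_{l(x_i)}$, which has density one at $f(\mathbf x)$. Their difference therefore has derivative zero there. So $D_iq(f(\mathbf x))=D_ip(\mathbf x)M(x_i)$. Since $q$ is geometric,
$$\big(x\mapsto M(x)\,\xi(f(x))\big)\in\mathfrak g\quad\text{for every Killing field }\xi.\tag{8}$$

**Step 3: the map is affine.** By Proposition A.4, the fields (8) are affine. Taking $\xi$ constant shows that $M$ agrees a.e. with an affine matrix function, which we again call $M$. Taking $\xi(u)=Au$ shows that $Af$ is a.e. equal to $M^{-1}$ times an affine field, for every skew $A$. Every coordinate of $f$ occurs among the coordinates of these $Af$. So $f$ agrees a.e. with a rational map $S$ that is smooth where $\det M\ne0$. Differentiating $G_{l(x)}(S(x))=x$ at density points gives $M\,DS=I$ a.e., and hence wherever $\det M\ne0$.

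Fix such a point $x_0\in\Omega$ and put $\psi(u)=S(x_0+M(x_0)u)-S(x_0)$. Then $\psi(0)=0$ and $D\psi(0)=I$. By (8), the pullback $(D\psi)^{-1}\xi\circ\psi$ of every Killing field is affine near $0$.

The pullback of $Au$ vanishes at $0$ with derivative $A$, so it equals $Au$. The pullback of a constant $v$ is $v+\beta(v,u)$, with $\beta$ bilinear. Pullbacks preserve brackets. Since constant fields commute, $\beta$ is symmetric. The relation $[v,Au]=Av$ gives
$$A\beta(v,u)=\beta(Av,u)+\beta(v,Au),$$
so $\beta$ is equivariant under $SO(d)$.

If $Q$ is the half-turn in a plane containing $v$, then $Q\beta(v,v)=\beta(-v,-v)=\beta(v,v)$. Thus $\beta(v,v)$ is orthogonal to every such plane, and it vanishes. By symmetry $\beta=0$, so $D\psi=I$ near $0$. The rational map $S$ is therefore affine and invertible, and $M$ is constant.

If $p$ is not volumetric, (8) shows that $MAM^{-1}$ is skew for every skew $A$. Then $M^\top M$ commutes with $\mathfrak{so}(d)$, so it is scalar, and $S$ is a similarity.

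**Step 4: no exceptional points.** The set $Z$ is closed, so it contains the whole graph of $S$ over $\overline\Omega$. If $(x,y)\in Z$, then Proposition A.2(2) with $y'=S(x)$ gives $y=S(x)$. ∎

***Proof of Theorem 3.2:*** Suppose that the statement fails. For every $m$, take a counterexample $(X,Y,q)$ to the constant $C=m$. We mostly omit the index $m$, and we pass to subsequences freely.

**Step 1: alignment.** Taking $S$ to be the identity shows that $\Delta\to0$. We may assume that the law of $(X,Y)$ converges weakly and that $q$ converges locally uniformly. The support of the limit law satisfies the hypotheses of (∗), so it is the graph of a similarity $S_\infty$.

Choose $S_m$ minimizing $\|S(Y)-X\|$ over a compact neighborhood of $S_\infty^{-1}$ in the similarity group. This objective converges uniformly to a function whose only zero is $S_\infty^{-1}$. So $S_m\to S_\infty^{-1}$, and $S_m$ is eventually an interior minimizer.

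Replace $Y$ by $S_m(Y)$ and $q$ by $q\circ S_m^{-1}$, enlarging $B$ and $L$. The rule remains geometric and $\Delta$ is unchanged. With $\eta=\|X-Y\|$, we now have $\eta\to0$, $\Delta<\eta/m$, and
$$\mathbb E\langle X-Y,\zeta(Y)\rangle=0\quad\text{for all }\zeta(u)=(A+sI)u+v,\ A\text{ skew}.\tag{9}$$
Moreover, $q\to q_\infty$ locally uniformly, where $q_\infty$ is Lipschitz, geometric and equal to $p$ on $\overline\Omega^K$.

**Step 2: a pointwise bound.** Put $\lambda(x,y)=\mathbb E|p(x,X_2,\dots,X_K)-q(y,Y_2,\dots,Y_K)|$, so that $\|\lambda(X,Y)\|\le\Delta$. We claim that, for large $m$,
$$|x-y|\le C(\lambda(x,y)+\eta)\qquad(x\in\overline\Omega,\ |y|\le B).\tag{10}$$
Since $q$ is Lipschitz and the density of $\mu$ is bounded below,
$$\int_{\Omega^{K-1}}|p(x,\mathbf w)-q(y,\mathbf w)|\,d\mathbf w\le C(\lambda(x,y)+\eta),\qquad\int_{\Omega^K}|p-q|\le C\eta.\tag{11}$$

Decrease $\delta$ so that $W+t\subset\Omega^{K-1}$ whenever $|t|\le2\delta$. Suppose first that $|x-y|\le\delta$. The translations with $|t|\le2\delta$ and $y+t\in\Omega$ have measure bounded below, because $y+t$ can be any point of $\Omega$ within $\delta$ of $x$. Averaging over them and using translation invariance gives
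$$\int_W|p(y,\mathbf w)-q(y,\mathbf w)|\,d\mathbf w\le C\int_{\Omega^K}|p-q|\le C\eta.$$
Together with (5) and (11), this proves (10) in this case.

On the compact set where $|x-y|\ge\delta$, the continuous function $\int_{\Omega^{K-1}}|p(x,\mathbf w)-q_\infty(y,\mathbf w)|\,d\mathbf w$ is positive, by Proposition A.2(2). By (11), $\lambda\ge c$ there for large $m$. This completes the proof of (10).

**Step 3: regularizing the learned features.** Let $\tau=\eta/\sqrt m$. The event $\mathcal E=\{\lambda(X,Y)>\tau\}$ has probability at most $1/m$. Let $Y^\circ=X$ on $\mathcal E$ and $Y^\circ=Y$ otherwise. Obtain $\widetilde Y$ by adding to $Y^\circ$ independent noise, uniform in the ball of radius $\tau$. By (10),
$$|X-\widetilde Y|\le C\eta,\qquad\|Y-\widetilde Y\|\le\tau+C\Delta+C\eta\,\mathbb P(\mathcal E)^{1/2}=o(\eta).$$

The density $\nu_m$ of $\widetilde Y$ is uniformly bounded. To see this, take pairs $(x,y)$ and $(x',y')$ with $\lambda\le\tau$ and $|y-y'|\le2\tau$. By (10), $|x-x'|\le C\eta\le\delta$. So (5) gives
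$$c|x-x'|\le\lambda(x,y)+\lambda(x',y')+L|y-y'|\le C\tau.$$
Thus, outside $\mathcal E$, the event that $Y^\circ$ lies in a given ball of radius $\tau$ confines $X$ to a set of diameter $C\tau$. The same is trivially true on $\mathcal E$. The event has probability at most $C\tau^d$, and therefore $\nu_m\le C$.

It follows that $\nu_m$ converges weakly in $L^2$ to the density $\nu$ of $\mu$. Put $U=(X-\widetilde Y)/\eta$. Then $|U|\le C$ and $\|U\|\to1$, and (9) gives $\mathbb E\langle U,\zeta(X)\rangle\to0$.

**Step 4: linearization.** We have $\|p(\mathbf X)-q(\widetilde{\mathbf Y})\|=o(\eta)$. The law of $\mathbf X$ is fixed and absolutely continuous, and $U$ is bounded. Almost everywhere differentiability and dominated convergence give
$$\eta^{-1}(q-p)(\widetilde{\mathbf Y})=\sum_iD_ip(\mathbf X)U_i+o(1)\quad\text{in }L^2.$$
The sum takes values in a fixed ball of $\mathbb R^K$. Let $h_m$ be the pointwise projection of $(q-p)/\eta$ onto that ball. It is invariant and uniformly bounded, and
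$$h_m(\widetilde{\mathbf Y})=\sum_iD_ip(\mathbf X)U_i+o(1)\quad\text{in }L^2.\tag{12}$$

**Step 5: the weak limit vanishes.** Let $V_m(x)=\mathbb E[U\mid X=x]$. We may assume that $V_m\to V$ and $h_m\to h$ in the weak-∗ topology of $L^\infty$. The limit $h$ is invariant.

Multiply (12) by $\prod_i\varphi_i(\widetilde Y_i)$, with continuous $\varphi_i$, and take expectations. On the left, Proposition A.5 lets us replace $\nu_m$ by $\nu$, one factor at a time. The left side therefore tends to $\int h\prod_i\varphi_i\,d\mu^K$. The right side tends to $\int\mathcal LV\prod_i\varphi_i\,d\mu^K$. Hence $\mathcal LV=h$ a.e. on $\Omega^K$.

By Proposition A.4(2), $V$ is one of the fields $\zeta$ in (9). By Step 3, it is orthogonal to all of them in $L^2(\mu)$. So $V=0$.

**Step 6: contradiction.** For continuous $\varphi$ we now have $\mathbb E[\varphi(\widetilde Y)U]\to0$. Thus the bounded functions $\nu_m(y)\,\mathbb E[U\mid\widetilde Y=y]$ tend weakly to zero. Proposition A.5 and $|X-\widetilde Y|\le C\eta$ yield
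$$\mathbb E\big\langle h_m(\widetilde{\mathbf Y}),\Psi(\mathbf X)U_1\big\rangle\to0$$
whenever $\Psi$ is a constant matrix times a product of continuous functions of single items. Sums of such functions are dense in $L^1(\mu^K)$, so we may take $\Psi=D_1p$. By (12),
$$\sum_i\mathbb E\big\langle D_ip(\mathbf X)U_i,D_1p(\mathbf X)U_1\big\rangle\to0.$$
For $i\ne1$, independence shows that the $i$th term equals $\int\langle D_ip\,V_m(x_i),D_1p\,V_m(x_1)\rangle\,d\mu^K$. This tends to zero, by the same approximation with products. By (5), the term $i=1$ is at least $c\|U\|^2$. This contradicts $\|U\|\to1$. ∎

***Proof of Theorem 3.3, part 1:*** We use localization, as in [27], with three standard results. Write $\widehat{\mathbb E}$ for the average over the $N$ observations.

- Uniformly bounded, uniformly Lipschitz functions on a $k$-dimensional cube have a sup-norm $s$-net of log-size $O(s^{-k})$ [28].
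- If the functions $\psi_t$ are $\Lambda$-Lipschitz, then $\mathbb E\sup_z\sum_t\sigma_t\psi_t(z_t)\le\sqrt2\Lambda\,\mathbb E\sup_z\sum_t\langle\boldsymbol\sigma_t,z_t\rangle$. Here the $\sigma_t$ and the coordinates of the $\boldsymbol\sigma_t$ are independent random signs [29].
- Let $Z=\sup_\gamma(\mathbb E\gamma-\widehat{\mathbb E}\gamma)$ over a separable, uniformly bounded class with $\mathbb E\gamma^2\le r^2$. Then $Z\le C(\mathbb EZ+r\sqrt{t/N}+t/N)$ with probability at least $1-e^{-t}$ [30].

For a candidate $(y,q)$, let $\Delta_n^2=\mathbb E_T|p(x_T)-q(y_T)|^2$, where $T$ is a random tuple of $K$ distinct items. Let $\gamma$ be its loss minus the loss of $(x,p)$. Both losses are bounded and Lipschitz in the prediction, so $\mathbb E\gamma^2\le C\Delta_n^2$. Also $\mathbb E\gamma\ge\Delta_n^2/2$, by direct expansion or by Pinsker's inequality.

Couple $X\sim\mu$ with a uniform index $I$ so that $\|X-x_I\|\le\varepsilon$, and put $Y=y_I$. Among $K$ independent indices, a repetition has probability at most $K^2/n\le K^2\varepsilon^2$. Hence $\Delta\le\Delta_n+C\varepsilon$. Take $S$ from Theorem 3.2 and replace $(y,q)$ by $(Sy,q\circ S^{-1})$. This preserves the predictions and $\operatorname{err}(y)$. The rule is now $L'$-Lipschitz and the features have norm at most $B'$, for fixed constants $L',B'$, and
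$$\|y_I-x_I\|\le C_1(\Delta_n+\varepsilon).\tag{13}$$
It remains to prove that $\Delta_n\le C\varepsilon$.

A motion brings any basket to a position where its first point is $0$ and its $j$th point uses at most the first $j-1$ coordinates. These positions form a subspace of dimension at most $K(K-1)/2$. So the admissible $L'$-Lipschitz rules have an $\varepsilon^2$-net, in sup norm over baskets of features of norm at most $B'$, of log-size at most $C\varepsilon^{-K(K-1)}\le Cn$. We choose the net within the admissible class.

Fix a rule $q^\circ$ in the net and a radius $r\ge\varepsilon$. Consider the excess losses of all $(y,q^\circ)$ with features of norm at most $B'$, $\|y_I-x_I\|\le2C_1r$ and $\Delta_n\le2r$. On each observation, the excess loss is a $C$-Lipschitz function of $(y_e-x_e)_{e\in T}$. Symmetrization and vector contraction give
$$\mathbb EZ\le\frac CN\,\mathbb E\sup_y\sum_{e=1}^n\langle y_e-x_e,\Xi_e\rangle\le\frac CN\,r\sqrt n\,\sqrt{NKd}\le Cr\varepsilon.$$
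Here $\Xi_e$ is the sum of the sign vectors attached to the occurrences of item $e$, so that $\sum_e\mathbb E|\Xi_e|^2=NKd$.

Apply the concentration bound with $t$ a large constant multiple of $n$. Take a union bound over the net and the radii $r=2^j\varepsilon\le4$, $j\ge0$. With probability at least $1-e^{-n}$, we have $Z\le Cr\varepsilon$ for all these classes.

On this event, consider a candidate with $\widehat{\mathbb E}\gamma\le\varepsilon^2$. Let $r$ be the smallest listed radius with $r\ge\Delta_n$, so that $r\le2\Delta_n+\varepsilon$. Replacing $q$ by its net approximation changes $\gamma$ by at most $C\varepsilon^2$. By (13), it also places the candidate in the class of radius $r$. Therefore
$$\Delta_n^2/2\le\mathbb E\gamma\le C\varepsilon^2+C\varepsilon\Delta_n.$$
So $\Delta_n\le C\varepsilon$, and (13) completes the proof. ∎

***Proof of Theorem 3.3, part 2:*** Let $x^0$ be the given configuration and let $v$ be a unit vector. Draw $\sigma$ uniformly from $\{\pm1\}^n$ and put $x_e^\sigma=x_e^0+\frac\varepsilon2\sigma_ev$. Each $x^\sigma$ satisfies the norm and Wasserstein constraints. For one observation, the Kullback–Leibler divergence of the law under $x^\sigma$ from the law under $x^0$ is at most $KL^2\varepsilon^2/(4b)$. So the mutual information $\mathcal I$ between $\sigma$ and the data is at most $CN\varepsilon^2$.

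Fix an output $y$. As $S$ varies, the vectors $(\langle S(y_e),v\rangle)_e$ lie in a subspace of $\mathbb R^n$ of dimension at most $d+1$. If $\operatorname{err}(y)<\varepsilon/8$, then $\sigma$ lies within $\sqrt n/4$ of an affine subspace of that dimension determined by $y$. Since $|\sigma|=\sqrt n$, all such $\sigma$ lie in $C_d$ balls of radius $\sqrt n/2$, where $C_d$ depends only on $d$.

Two sign vectors in one such ball differ in at most $n/4$ coordinates. By Hoeffding's inequality, each output therefore succeeds for a fraction at most $\alpha=C_de^{-n/8}$ of the sign vectors. Fano's inequality in the form of [31] bounds the success probability by
$$\frac{\mathcal I+\log2}{\log(1/\alpha)}\le\frac{CN\varepsilon^2+\log2}{n/8-\log C_d}.$$
This is at most $1/2$ when $n\ge C$ and $N\le cn/\varepsilon^2$. Hence some $\sigma$ has failure probability at least $1/2$. ∎
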